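\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\title{Generic well-posedness and directional differentiability for elliptic quasi-variational inequalities along loading histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obstacle type quasi-variational inequalities (QVIs) with many solutions are studied under a load that varies in time. The obstacle map is non-negative, increasing, and Lipschitz from $L^2$ into both a compactly embedded energy space and a weighted $L^\infty$ space. No smallness or concavity is assumed. The problem carries a scalar offset, of the obstacle or of the load, which must act in a strictly monotone way. Given an ordered family of initial solutions, a continuous loading history and a time, a max--min principle singles out one solution for all but countably many offsets. Averaged over the offset, the dependence on the history is Lipschitz. If the obstacle map is directionally differentiable, then for almost every offset the selected solution is Hadamard directionally differentiable, and its derivative depends only on the present value of the perturbation. For Lipschitz histories it is the common quasistatic limit of inexact incremental iterations, of strong solutions of parabolic QVIs and of an evolutionary thermoforming model. The convergence has order one for almost every offset and the sharp order one half on average.
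\end{abstract}

\section{Introduction}

In a quasi-variational inequality (QVI) of obstacle type, the obstacle is a function of the unknown state \cite{BL}. If this function is increasing, order arguments produce solutions, but there may be many of them, even a continuum. This raises two questions about any model of this kind. Which solution does the system adopt, and how does that solution respond to a change in the data?

Alphonse, Hinterm\"uller and Rautenberg \cite{AHR} addressed both for a load that is raised from $f$ to $f+td$ with $d\ge0$. They select the limit of the monotone iteration started at the old solution, and they extend Mignot's differentiability theorem \cite{Mignot} to this selection. Their proof requires the derivative of the obstacle map to be small near the solution, and they ask for this assumption to be removed. Signed directions and extremal solutions were later treated under weaker smallness conditions \cite{Wachsmuth,AHRcontrol,AHRW}, while Christof and Wachsmuth \cite{CW} replace smallness by concavity. These results do not describe what happens when a solution loses stability under loading and the state jumps. Parabolic QVIs are analysed in \cite{AHRparabolic}, but to our knowledge their quasistatic limit has not been identified when the elliptic problem has several solutions.

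Related selection problems occur in other fields. The rule of passing to the nearest equilibrium above or below is familiar from order preserving models in physics \cite{Middleton,Sethna}, and Feldman, Kim and Po\v z\'ar \cite{FKP} use it for droplets under piecewise monotone forcing. For slowly driven gradient flows, Zanini \cite{Zanini} obtains a unique limit in finite dimensions under transversality conditions, and Agostiniani and Rossi \cite{AR} obtain limits of subsequences when critical points are isolated; see \cite{ARS} for infinite dimensions. A QVI generally has no energy, its solutions need not be isolated, and a load depending on space and time need not be monotone on any time interval.

Here we extend the selection of \cite{AHR} to arbitrary continuous loading histories. Under the hypotheses below and for almost every value of a scalar offset, the selected solution has the properties for which smallness is usually assumed: it is stable, it is directionally differentiable, and natural approximations converge to it with first order.

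We use the framework of \cite{AHR}, with a compact embedding. Let $X$ be a locally compact, $\sigma$-compact space with a Radon measure $\xi$, and let $H:=L^2(X;\xi)$. The Hilbert space $V$ is densely and \emph{compactly} embedded in $H$, so it is separable. It contains $v^+$ whenever it contains $v$, and $V\cap C_c(X)$ is dense in $V$ and in $C_c(X)$. The linear operator $A\colon V\to V^*$ satisfies, with $C_a,C_b>0$,
\[
\langle Au,v\rangle\le C_b\norm uV\norm vV,\qquad \langle Au,u\rangle\ge C_a\norm uV^2,\qquad \langle Au^+,u^-\rangle\le0 .
\]
Inequalities between functions hold a.e., $V_+$ and $H_+$ are the non-negative cones, and $V^*$ has the dual order. For $g\in V^*$ and $\ph\in V$, we write $S(g,\ph)$ for the solution of the variational inequality (VI)
\[
u\in V,\ u\le\ph:\qquad\langle Au-g,u-v\rangle\le0\quad\forall v\in V,\ v\le\ph .
\]
The QVI with load $g$ and offset $c\in[0,1]$ is
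\begin{equation}\label{eq:QVI}
u=S(g+ce,\Phi_c(u)).
\end{equation}
Here $e\in H_+$ is fixed and $\Phi_c(v)\in V_+$ is defined for $v\in H$ and is increasing in $v$ and in $c$. (Increasing always means non-decreasing.) Both $e=0$ and $\Phi_c\equiv\Phi$ are allowed.

Our plan is to trap the evolution between paths of subsolutions and paths of supersolutions. Three things have to be shown.
\begin{itemize}
\item The two families of paths leave no gap. We let the offset oscillate slightly, which turns any history into an alternating sequence of upward and downward steps.
\item The paths can be traversed at a controlled speed. Monotone iterations may converge very slowly, but their total length in $V$ turns out to be uniformly bounded.
\item The linearised QVI has only one solution. The derivative of the selected obstacle with respect to $c$ provides a weight in which a contraction argument works. This takes the place of smallness.
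\end{itemize}
Several ideas are borrowed. The definition by barriers is modelled on De Giorgi's \cite{BN}, and the extension from piecewise monotone inputs on \cite{KP}. Ordered arcs between fixed points appear in \cite{DH}. Deducing convergence from comparison and consistency is the method of \cite{BS}, and working at points where a monotone quantity is differentiable in a parameter is Struwe's device \cite{Struwe}.

\subsection{Assumptions and definition of the selection}

Fix a bounded set $\G\subset V^*$ of admissible loads. It is convenient to regard the obstacle as the unknown, so set
\[
F_{g,c}(\ph):=\Phi_c(S(g+ce,\ph)).
\]
Solutions $u$ of \eqref{eq:QVI} correspond to fixed points $\ph$ of $F_{g,c}$ through $\ph=\Phi_c(u)$ and $u=S(g+ce,\ph)$. Let $\D\subset V_+$ be the closed convex hull of $\{F_{g,c}(\ph):g\in\G,\ c\in[0,1],\ \ph\in V_+\}$. \textbf{Throughout the paper} we assume that there are $L>0$, of any size, and $p\in H_+$ such that the following hold.
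\begin{enumerate}[label=(\textbf{H\arabic*})]
\item\label{H1} $\norm{\Phi_c(v)-\Phi_{c'}(v')}V\le L(\norm{v-v'}H+|c-c'|)$ for all $v,v'\in H$ and $c,c'\in[0,1]$.
\item\label{H2} $|\Phi_c(v)-\Phi_c(v')|\le L\norm{v-v'}H\,p$ for all $v,v'\in H$ and $c\in[0,1]$.
\item\label{H3} $F_{g,c'}(\ph)\ge F_{g,c}(\ph)+(c'-c)p$ for all $g\in\G$, $\ph\in\D$ and $0\le c\le c'\le1$.
\end{enumerate}
One more hypothesis is needed for differentiability only.
\begin{enumerate}[label=(\textbf{H\arabic*}),start=4]
\item\label{H4} The map $(c,v)\mapsto\Phi_c(v)$ is directionally differentiable from $(0,1)\times V$ into $V$.
\end{enumerate}

A \emph{history} is a continuous map $f\colon[0,T]\to\G$, and we abbreviate $F_{t,c}:=F_{f(t),c}$. We also fix an \emph{initial family}, that is, solutions $u_0(c)$ of \eqref{eq:QVI} with $g=f(0)$ which are increasing in $c\in[0,1]$. Put $\ph_0(c):=\Phi_c(u_0(c))$. Every solution belongs to some initial family (see the comment after Lemma \ref{lem:order}). Whenever histories are compared, they have the same value at $t=0$ and the same initial family.

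A \emph{path} is a map from a compact interval into $\D$ which, in the norm of $V$, is right continuous, has left limits and has finitely many discontinuities. It has \emph{speed} $\Lambda\ge1$ if it is $\Lambda$-Lipschitz between consecutive discontinuities.

\begin{definition}\label{def:barrier}
A \emph{lower barrier of level $c\in[0,1]$} on $[0,t]$ is a path $b$ such that, for all $s$,
\[
b(0)\le\ph_0(c),\qquad b(s)\le F_{s,c}(b(s)),\qquad b(s)\le b(s-).
\]
An \emph{upper barrier of level $c$} satisfies the three opposite inequalities. For $c\in(0,1)$ define, in the order of $H$,
\begin{align*}
\lo\ph(t,c)&:=\sup\{b(t): b\text{ is a lower barrier on $[0,t]$ of some level}<c\},\\
\up\ph(t,c)&:=\inf\{a(t): a\text{ is an upper barrier on $[0,t]$ of some level}>c\}.
\end{align*}
Set $\lo u(t,c):=S(f(t)+ce,\lo\ph(t,c))$ and $\up u(t,c):=S(f(t)+ce,\up\ph(t,c))$. If these agree, their common value $u(t,c)$ is the \emph{selected solution}. We write $\lo u[f]$, etc., to display the history.
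\end{definition}

A lower barrier may thus jump downwards, but it can only rise continuously and through subsolutions. The definition mentions no dynamics. It uses only the past of $f$, and it is invariant under increasing homeomorphisms of time.

\subsection{Examples}\label{sec:examples}
\begin{enumerate}
\item \emph{Offset of the obstacle.} Let $\Phi\colon H\to V_+$ be increasing and satisfy \ref{H1} and \ref{H2} with $p\in V_+$. Then $\Phi_c:=\Phi+cp$ and $e=0$ satisfy \ref{H1}--\ref{H3} for every $\G$. For instance, on a bounded Lipschitz domain of dimension at most three, take $V=H^1(\Omega)$, $p=1$ and $\Phi(v)=(I-\Delta)^{-1}j(v)$ with Neumann conditions, where $j\ge0$ is any increasing Lipschitz function.
\item \emph{Offset of the load.} For a fixed map $\Phi$, hypothesis \ref{H3} holds if $\Phi$ is strongly increasing and the contact is never complete. Lemma \ref{lem:load} gives the precise conditions.
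\item \emph{Thermoforming.} In the model of \cite[\S6]{AHR}, the offset can be the ambient temperature or, under further conditions, the pressure. See \S\ref{sec:thermo}.
\end{enumerate}

\subsection{Main results}

Suppose for a moment that $f$ is increasing or decreasing on each interval $[t_j,t_{j+1}]$ of a finite partition. Repeated use of the rule of \cite{AHR} then gives a trajectory $q$: put $q(0)=u_0(c)$ and, for $t\in(t_j,t_{j+1}]$,
\begin{equation}\label{eq:rule}
q(t):=\lim_{n\to\infty}q_n,\qquad q_0=q(t_j),\quad q_n=S(f(t)+ce,\Phi_c(q_{n-1})).
\end{equation}

\begin{theorem}[Selection]\label{thm:selection}
Assume \ref{H1}--\ref{H3} and let $f$ be a history.
\begin{enumerate}[label=(\arabic*)]
\item For all $t\in[0,T]$ and $c\in(0,1)$, the functions $\lo u(t,c)$ and $\up u(t,c)$ are well defined and solve \eqref{eq:QVI} with $g=f(t)$. Moreover,
\[
\lo u(t,c)\le\up u(t,c)\le\lo u(t,c')\qquad\text{for }c<c'<1.
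\]
For each $t$, we have $\lo u(t,c)=\up u(t,c)$ for all but countably many $c$.
\item If $f$ is piecewise monotone, then $\lo u(t,c)\le q(t)\le\up u(t,c)$.
\item There is a constant $C$, independent of $t$, $T$ and the histories $f$ and $\tilde f$, such that
\[
\int_0^1\norm{u[f](t,c)-u[\tilde f](t,c)}V\,\mathrm dc\le C\max_{s\le t}\norm{f(s)-\tilde f(s)}{V^*}.
\]
\item If $f$ is Lipschitz, then for a.e.\ $c$ the map $\lo u(\cdot,c)\colon[0,T]\to V$ has bounded variation and agrees with $\up u(\cdot,c)$ at all but countably many times.
\end{enumerate}
\end{theorem}

In the next result, q.e.\ stands for quasi-everywhere.

\begin{theorem}[Sensitivity]\label{thm:sensitivity}
Assume \ref{H1}--\ref{H4}, and fix a history $f$ and a time $t$. For a.e.\ $c\in(0,1)$ the following holds with $u:=u[f](t,c)$. Let $s_n\to0^+$ and let $f_n$ be any histories with
\[
\max_{s\le t}\norm{f_n(s)-f(s)}{V^*}=O(s_n),\qquad\frac{f_n(t)-f(t)}{s_n}\to d\quad\text{in }V^*.
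\]
If $u_n$ is either $\lo u[f_n](t,c)$ or $\up u[f_n](t,c)$, then $(u_n-u)/s_n\to\alpha$ in $V$, where $\alpha$ is the unique solution of
\begin{equation}\label{eq:lin}
\alpha\in\mathcal K^u(\alpha):\qquad\langle A\alpha-d,\alpha-v\rangle\le0\quad\forall v\in\mathcal K^u(\alpha).
\end{equation}
Here $\mathcal K^u(\alpha):=\Phi_c'(u)(\alpha)+\{v\in V:v\le0\text{ q.e.\ on }\{u=\Phi_c(u)\},\ \langle Au-f(t)-ce,v\rangle=0\}$.
\end{theorem}

Problem \eqref{eq:lin} is the one derived in \cite{AHR}. We need no sign condition on $d$, and $\Phi_c'(u)$ need be neither small nor linear. In exchange, we assume \ref{H1}--\ref{H3} and exclude a null set of offsets, which depends on $f$ and $t$. Some exceptions are unavoidable, by Example \ref{ex:sharp}. Note that the state remembers the history, whereas its derivative sees only the present perturbation $d$.

Finally, we show that the selected solution is the one reached by slow processes. For $\eps\in(0,1]$, an \emph{$\eps$-process} with offset $c$ is a function $u_\eps\colon[0,T]\to H$ of one of two kinds.
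\begin{enumerate}[label=(\textbf{P\arabic*})]
\item\label{P1} \emph{One inexact VI solve per load step.} For some $h\in(0,\eps]$, we have $u_\eps=u^n$ on $[nh,(n+1)h)$, where
\[
u^0=u_0(c),\qquad\norm{u^n-S(f(nh)+ce,\Phi_c(u^{n-1}))}H\le\eps .
\]
\item\label{P2} \emph{A parabolic QVI, possibly with memory.} The function $u_\eps$ is continuous into $H$ and equals $u_0(c)$ for $t\le0$. For some $\nu\in[0,\eps]$ it satisfies
\begin{equation}\label{eq:par}
u_\eps(t)\le\ph_\eps(t):\quad\langle\nu u_\eps'(t)+Au_\eps(t)-f(t)-ce,u_\eps(t)-v\rangle\le0\quad\forall v\in V,\ v\le\ph_\eps(t),
\end{equation}
where $\ph_\eps(t)=\Phi_c\big(\int u_\eps(t-s)\,\mathrm d\mu(s)\big)$ and $\mu$ is a probability measure on $[0,\eps]$. If $\nu>0$, we require $u_\eps\in H^1(0,T;H)\cap L^2(0,T;V)$ and \eqref{eq:par} for a.e.\ $t$. If $\nu=0$, we require \eqref{eq:par} for all $t$.
\end{enumerate}
The error in \ref{P1} has no sign, so discretisations without a maximum principle are included. In \ref{P2}, the choice $\mu=\delta_0$ gives the usual parabolic QVI. We do not assert that \ref{P2} always has a solution; the theorem applies to every solution that it has.

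\begin{theorem}[Quasistatic limit]\label{thm:limit}
Assume \ref{H1}--\ref{H3}, let $f$ be a Lipschitz history and fix $t\in[0,T]$. Let $u_\eps(\cdot,c)$ be arbitrary $\eps$-processes with offset $c\in(0,1)$.
\begin{enumerate}[label=(\arabic*)]
\item If $\lo u(t,c)=\up u(t,c)$, then $u_\eps(t,c)\to u(t,c)$ in $H$ as $\eps\to0$.
\item For a.e.\ $c$ there is a constant $C(t,c)$ such that $\norm{u_\eps(t,c)-u(t,c)}H\le C(t,c)\,\eps$.
\item If $u_\eps(t,\cdot)$ is measurable, then $\int_0^1\norm{u_\eps(t,c)-u(t,c)}H\,\mathrm dc\le C\sqrt\eps$, with $C$ independent of $t$. In general the exponent $1/2$ cannot be improved.
\end{enumerate}
The constants and the null set do not depend on the choice of processes.
\end{theorem}

\section{Order estimates and the length of monotone iterations}

We write $C$ for constants that may change from line to line. Recall that $S$ is increasing in both arguments (see \cite[Chapter 4]{Rodrigues}) and that
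\begin{equation}\label{eq:SLip}
\norm{S(g,\ph)-S(g',\ph')}V\le C_a^{-1}\norm{g-g'}{V^*}+(1+C_b/C_a)\norm{\ph-\ph'}V ,
\end{equation}
as one sees from $S(g,\ph)=\ph+S(g-A\ph,0)$. If $\ph\ge0$, testing with zero gives $\norm{S(g,\ph)}V\le C_a^{-1}\norm g{V^*}$. It follows that $F$ is increasing in $g$, $c$ and $\ph$, and Lipschitz from $V^*\times[0,1]\times V$ into $V$. By \ref{H2} there is a constant $K>0$, fixed from now on, with
\begin{equation}\label{eq:Fp}
|F_{g,c}(\ph)-F_{g',c}(\ph')|\le K(\norm{g-g'}{V^*}+\norm{\ph-\ph'}V)\,p\qquad\forall g,g'\in V^*,\ \ph,\ph'\in V.
\end{equation}

The first lemma says that an increase of the offset absorbs small errors of any sign.

\begin{lemma}\label{lem:order}
The set $\D$ is compact, and monotone sequences in $\D$ converge in $V$. If $g,g'\in\G$, $\ph,\psi\in\D$, $z\in V$ and $c,c'\in[0,1]$ satisfy
\[
\ph\le\psi+z\qquad\text{and}\qquad K(\norm{g-g'}{V^*}+\norm zV)\le c'-c,
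\]
then $F_{g,c}(\ph)\le F_{g',c'}(\psi)$.
\end{lemma}
\begin{proof}
The states $S(g+ce,\ph)$ with $g\in\G$ and $\ph\ge0$ are bounded in $V$, hence precompact in $H$. By \ref{H1}, $\D$ is the closed convex hull of a precompact set, so it is compact. All cluster points of a monotone sequence equal its pointwise limit. Finally, \eqref{eq:Fp} and \ref{H3} give
\[
F_{g,c}(\ph)\le F_{g,c}(\psi+z)\le F_{g',c}(\psi)+(c'-c)p\le F_{g',c'}(\psi).\qedhere
\]
\end{proof}

Thus, if $\ph\in\D$ is comparable with $F_{g,c}(\ph)$, the iterates $F_{g,c}^n(\ph)$ converge monotonically to a fixed point. This justifies \eqref{eq:rule}. It also shows that a fixed point $\ph^*$ of $F_{0,c^*}$ belongs to the initial family given by $\ph_0(c):=\lim_nF_{0,c}^n(\ph^*)$.

\begin{lemma}[Finite length]\label{lem:length}
There is a constant $C_0$ such that the following hold for all $g\in\G$.
\begin{enumerate}[label=(\arabic*)]
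\item Every monotone sequence $x_{n+1}=F_{g,c}(x_n)$ in $\D$ satisfies $\sum_n\norm{x_{n+1}-x_n}V\le C_0$.
\item If $u(c)$, $c\in(0,1)$, is an increasing family of solutions of \eqref{eq:QVI}, then $c\mapsto u(c)$ and $c\mapsto\Phi_c(u(c))$ have variation at most $C_0$ in $V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $h_0\in H$ with $h_0>0$ a.e.\ and put $|v|_1:=\int|v|h_0\,\mathrm d\xi$. This is a continuous norm on $H$ which is additive on $H_+$. By Ehrling's lemma, $\norm vH\le\eta\norm vV+C_\eta|v|_1$ for every $\eta>0$. Hence \eqref{eq:SLip} and \ref{H1} yield, for $v,v'\in V$,
\begin{equation}\label{eq:Ehrling}
\norm{S(g+ce,\Phi_c(v))-S(g+c'e,\Phi_{c'}(v'))}V\le\tfrac12\norm{v-v'}V+C(|v-v'|_1+|c-c'|).
\end{equation}

(1) The states $v_n:=S(g+ce,x_n)$ are monotone and bounded in $V$, and $x_{n+1}=\Phi_c(v_n)$. With $d_n:=\norm{v_{n+1}-v_n}V$, estimate \eqref{eq:Ehrling} reads $d_n\le\frac12d_{n-1}+C|v_n-v_{n-1}|_1$. The last terms telescope, so $\sum_{n=1}^Nd_n\le d_0+2C|v_N-v_0|_1$, which is uniformly bounded. Now apply \ref{H1} and the boundedness of $\D$.

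(2) For $c<c'$, estimate \eqref{eq:Ehrling} gives $\norm{u(c')-u(c)}V\le2C(|u(c')-u(c)|_1+c'-c)$. The right hand side telescopes over any partition. For the obstacles, use \ref{H1} again.
\end{proof}

We can also make the second example of \S\ref{sec:examples} precise.

\begin{lemma}\label{lem:load}
Let $\Phi_c\equiv\Phi$ satisfy \ref{H1} and \ref{H2}. Suppose there is $\kappa>0$ such that, for all $g\in\G$, $\ph\in\D$ and $0\le c<c'\le1$, the states $v=S(g+ce,\ph)$ and $v'=S(g+c'e,\ph)$ satisfy
\[
\Phi(v')-\Phi(v)\ge\kappa\,(e,v'-v)_H\,p\qquad\text{and}\qquad(e,\ph-v')_H\ge\kappa .
\]
Then \ref{H1}--\ref{H3} hold after rescaling $p$ and $L$.
\end{lemma}
\begin{proof}
The two VIs imply $\langle Av'-g-c'e,\ph-v'\rangle=0$ and $\langle Av-g-ce,\ph-v'\rangle\le0$. Subtracting gives
\[
(c'-c)\kappa\le\langle A(v'-v),\ph-v'\rangle\le C\norm{v'-v}V .
\]
Testing each VI with the solution of the other gives $C_a\norm{v'-v}V^2\le(c'-c)(e,v'-v)_H$. Therefore $(e,v'-v)_H\ge C_a(\kappa/C)^2(c'-c)$, and the claim follows.
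\end{proof}

\section{Barriers and the selected solution}

Since $F$ and $\ph_0$ increase with $c$, a lower barrier remains one if its level is raised. Likewise, the level of an upper barrier may be lowered.

\subsection{Comparison and crossing of barriers}

\begin{lemma}[Comparison]\label{lem:comparison}
If $b$ is a lower barrier of level $c$ and $a$ is an upper barrier of level $c'>c$, then $b\le a$. The same holds on an interval $[s_0,t]$ if the two initial conditions are replaced by $b(s_0)\le a(s_0)$.
\end{lemma}
\begin{proof}
As $\ph_0(c)\le\ph_0(c')$, it suffices to prove the second statement. Let $\tau$ be the supremum of the times $s$ such that $b\le a$ on $[s_0,s]$. The directions of the jumps ensure that $b(\tau)\le a(\tau)$. Suppose that $\tau<t$. For $s>\tau$ we have
\[
b(s)\le a(s)+z(s),\qquad z(s):=b(s)-b(\tau)+a(\tau)-a(s),
\]
and $z(s)\to0$ as $s\to\tau^+$. For all $s$ close to $\tau$, Lemma \ref{lem:order} gives $b(s)\le F_{s,c}(b(s))\le F_{s,c'}(a(s))\le a(s)$. This contradicts the choice of $\tau$.
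\end{proof}

The central step is a converse. If the order of the levels is reversed, by however little, then the order of the barriers can be reversed at all times.

\begin{proposition}[Crossing]\label{prop:crossing}
Let $0\le c_1<c_2\le1$. There are an upper barrier $a$ of level $c_1$ and a lower barrier $b$ of level $c_2$ such that $a\le b$ on $[0,T]$. If $f$ is Lipschitz, they can be chosen with speed $C_1/(c_2-c_1)$, where $C_1\ge1$ does not depend on $c_1$ and $c_2$.
\end{proposition}
\begin{proof}
Let $\delta:=(c_2-c_1)/3$. Take $t_j=jT/m$, with $m$ so large that $K\norm{f(s)-f(s')}{V^*}\le\delta$ whenever $s,s'\in[t_j,t_{j+1}]$. Define
\[
P_j:=F_{t_j,\,c_1+\delta}\quad\text{for even $j$},\qquad P_j:=F_{t_j,\,c_1+2\delta}\quad\text{for odd $j$}.
\]
By Lemma \ref{lem:order}, the following inequalities hold on $\D$:
\begin{gather}
P_0\le P_1\ge P_2\le P_3\ge\cdots,\label{eq:zigzag}\\
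F_{s,c_1}\le P_i\le F_{s,c_2}\qquad\text{for }s\in[t_j,t_{j+1}]\text{ and }i\in\{j,j+1\}.\label{eq:between}
\end{gather}

Start from the fixed point $z_0:=\ph_0(c_1+\delta)$ of $P_0$. Given a fixed point $z_j$ of $P_j$, consider $x_n:=P_{j+1}^n(z_j)$. By \eqref{eq:zigzag} this sequence increases if $j$ is even and decreases if $j$ is odd. Its limit $z_{j+1}$ is a fixed point of $P_{j+1}$. The polygon through $x_0,x_1,\dots$, together with its end point $z_{j+1}$, lies in $\D$ and has length at most $C_0$ by Lemma \ref{lem:length}. Let $\pi_j\colon[t_j,t_{j+1}]\to\D$ traverse it at constant speed.

If $j$ is even and $x$ lies on the segment from $x_n$ to $x_{n+1}$, then $P_{j+1}(x)\ge P_{j+1}(x_n)=x_{n+1}\ge x$. Thus $z_j\le\pi_j\le P_{j+1}(\pi_j)$ for even $j$. Both inequalities are reversed for odd $j$. For $s\in[t_j,t_{j+1})$, put
\[
(a(s),b(s)):=\begin{cases}(z_j,\ \pi_j(s))&\text{if $j$ is even},\\(\pi_j(s),\ z_j)&\text{if $j$ is odd},\end{cases}
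\]
and let $a(T)=b(T):=z_m$. Then $a\le b$. The path $a$ can only jump at the end of an even step, and it jumps upwards. The path $b$ can only jump at the end of an odd step, and it jumps downwards. From \eqref{eq:between} we obtain $a(s)\ge F_{s,c_1}(a(s))$ and $b(s)\le F_{s,c_2}(b(s))$. Since $\ph_0(c_1)\le z_0\le\ph_0(c_2)$, both paths are barriers.

Their Lipschitz constants between jumps are at most $C_0m/T$. If $f$ has Lipschitz constant $\ell$, we can take $m\le1+K\ell T/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selection} (1)]
Let $c_n$ increase strictly to $c$, and let $(a_n,b_n)$ be given by Proposition \ref{prop:crossing} for the levels $(c_{2n},c_{2n+1})$. By Lemma \ref{lem:comparison} we have $a_n\le b_n\le a_{n+1}$, and every lower barrier of level less than $c$ lies below some $a_n$. Hence $a_n(t)$ and $b_n(t)$ converge in $V$ to a common limit in $\D$, and this limit is the supremum $\lo\ph(t,c)$. Passing to the limit in
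\[
a_n(t)\ge F_{t,c_{2n}}(a_n(t)),\qquad b_n(t)\le F_{t,c_{2n+1}}(b_n(t))
\]
shows that it is a fixed point of $F_{t,c}$. Levels decreasing to $c$ give the same for $\up\ph(t,c)$.

Lemma \ref{lem:comparison} implies $\lo\ph(t,c)\le\up\ph(t,c)$. Proposition \ref{prop:crossing}, applied with $c<c_1<c_2<c'$, implies $\up\ph(t,c)\le\lo\ph(t,c')$. The states inherit these inequalities. Together with Definition \ref{def:barrier} and Lemma \ref{lem:order}, they also show that
\begin{equation}\label{eq:limits}
\lo\ph(t,c)=\lim_{c'\to c^-}\lo\ph(t,c'),\qquad\up\ph(t,c)=\lim_{c'\to c^+}\lo\ph(t,c')\qquad\text{in }V.
\end{equation}
By Lemma \ref{lem:length}, $\lo\ph(t,\cdot)$ has bounded variation, so it has at most countably many discontinuities.
\end{proof}

For later use, we note that if $0<c_1<c_2<1$, the barriers of Proposition \ref{prop:crossing} satisfy
\begin{equation}\label{eq:sandwich}
\lo\ph(t,c_1)\le a(t)\le b(t)\le\up\ph(t,c_2)
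\end{equation}
by Lemma \ref{lem:comparison}.

\begin{proof}[Proof of Theorem \ref{thm:selection} (2)]
Put $\psi(t):=\Phi_c(q(t))$, so that $\psi(t)=\lim_nF_{t,c}^n(\psi(t_j))$ for $t\in(t_j,t_{j+1}]$. Let $b$ be a lower barrier of level less than $c$. Then $b(0)\le\psi(0)$. Suppose inductively that $b(t_j)\le\psi(t_j)$, and let $t\in(t_j,t_{j+1}]$.

If $f$ increases on this interval, the constant $\psi(t)$ lies above $\psi(t_j)$ and satisfies $F_{s,c}(\psi(t))\le\psi(t)$ for $s\in[t_j,t]$. Lemma \ref{lem:comparison} gives $b(t)\le\psi(t)$. If $f$ decreases, the lemma applies to the constant $\psi(t_j)$ and gives $b(t)\le\psi(t_j)$. Then $b(t)\le F^n_{t,c}(b(t))\le F_{t,c}^n(\psi(t_j))\to\psi(t)$.

Thus $\lo\ph(t,c)\le\psi(t)$. Reversing all inequalities and exchanging the two cases gives $\psi(t)\le\up\ph(t,c)$. It remains to apply $S$.
\end{proof}

\subsection{Stability with respect to the history}

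All our errors will be measured by
\[
\omega(t,c,\delta):=\norm{\lo u(t,c+\delta)-\lo u(t,c-\delta)}H+\delta\qquad\text{if }0<\delta<\min(c,1-c),
\]
with $\omega(t,c,\delta):=1$ for larger $\delta$. Lemma \ref{lem:length} bounds the variation of $\lo u(t,\cdot)$, and therefore
\begin{equation}\label{eq:mean}
\int_0^1\omega(t,c,\delta)\,\mathrm dc\le C\delta,
\end{equation}
with $C$ independent of $t$ and of the history.

\begin{lemma}\label{lem:stability}
Let $\eta>0$. The following hold whenever the offsets in $\lo\ph$, $\lo u$ and $\up u$ belong to $(0,1)$.
\begin{enumerate}[label=(\arabic*)]
\item If $\norm{f-\tilde f}{V^*}\le\eta$ on $[0,t]$, then $\lo\ph[f](t,c)\le\lo\ph[\tilde f](t,c+K\eta)$. Both $\lo u[\tilde f](t,c)$ and $\up u[\tilde f](t,c)$ lie within $C\omega(t,c,2K\eta)$ of $\lo u[f](t,c)$ in $V$.
\item If $\norm{f-f(s)}{V^*}\le\eta$ on $[s,t]$, then $\lo\ph(s,c-K\eta)\le\lo\ph(t,c)\le\lo\ph(s,c+K\eta)$. Both $\lo u(t,c)$ and $\up u(t,c)$ lie within $C\omega(s,c,2K\eta)$ of $\lo u(s,c)$ in $V$.
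\end{enumerate}
\end{lemma}
\begin{proof}
(1) By Lemma \ref{lem:order}, a lower barrier of level $c'$ for $f$ is one of level $c'+K\eta$ for $\tilde f$. This proves the first claim. For the second, put $\delta:=2K\eta$. All states are bounded, so we may assume $\delta<\min(c,1-c)$. Using the first claim in both directions, we find
\[
\lo\ph[f](t,c-\delta)\le\lo\ph[\tilde f](t,c)\le\up\ph[\tilde f](t,c)\le\lo\ph[\tilde f](t,c+K\eta)\le\lo\ph[f](t,c+\delta).
\]
Let $\tilde u$ be either state for $\tilde f$. The monotonicity of $S$ and \eqref{eq:SLip} give
\[
\lo u(t,c-\delta)-z_1\le\tilde u\le\lo u(t,c+\delta)+z_2,\qquad\norm{z_i}H\le C\eta .
\]
As $\lo u(t,c)$ lies between $\lo u(t,c-\delta)$ and $\lo u(t,c+\delta)$, we get $\norm{\tilde u-\lo u(t,c)}H\le C\omega(t,c,\delta)$. Both functions solve QVIs, so \eqref{eq:SLip} and \ref{H1} give the same bound in $V$.

(2) Consider the stopped history $f^s:=f(\min(\cdot,s))$. A barrier for $f$ on $[0,s]$, extended by a constant, is a barrier for $f^s$ on $[0,t]$. Hence, for all $c$,
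\[
\lo\ph(s,c)\le\lo\ph[f^s](t,c)\le\up\ph[f^s](t,c)\le\up\ph(s,c).
\]
Taking left limits in $c$ shows that $\lo\ph[f^s](t,\cdot)=\lo\ph(s,\cdot)$. Now apply (1) to $f^s$ and $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selection} (3) and (4)]
Part (3) follows from Lemma \ref{lem:stability} and \eqref{eq:mean}. For (4), let $\ell>0$ be a Lipschitz constant of $f$ and set
\[
W_m(c):=\sum_{j=0}^{m-1}\omega(jT/m,\,c,\,2K\ell T/m).
\]
The integrals of the $W_m$ are bounded by \eqref{eq:mean}, so $W:=\liminf_mW_m$ is finite a.e.\ by Fatou's lemma. Fix times $s_1<\dots<s_k$. For large $m$, each cell of the grid contains at most one of them. Compare each $s_i$, and each grid point, with the preceding grid point by means of Lemma \ref{lem:stability} (2). This gives
\[
\sum_i\norm{\lo u(s_{i+1},c)-\lo u(s_i,c)}V+\sum_i\norm{\up u(s_i,c)-\lo u(s_i,c)}V\le CW_m(c).
\]
The left hand side is therefore at most $CW(c)$, for every choice of the $s_i$. Both claims follow whenever $W(c)<\infty$.
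\end{proof}

\section{Directional differentiability with respect to the history}

In this section \ref{H4} holds and $t$ is fixed. We write $g:=f(t)$ and $\ph(c):=\lo\ph(t,c)$.

We use Mignot's theorem \cite[Theorem 3.3]{Mignot}, transferred to variable obstacles by $S(g,\ph)=\ph+S(g-A\ph,0)$ as in \cite[\S2]{AHR}. It states that $S\colon V^*\times V\to V$ is directionally differentiable. If $u=S(g,\ph)$, the derivative in the direction $(d,\chi)$ solves the VI with operator $A$ and source $d$ on the set
\[
\chi+\{v\in V:v\le0\text{ q.e.\ on }\{u=\ph\},\ \langle Au-g,v\rangle=0\}.
\]
As $S$ and $\Phi$ are Lipschitz, their derivatives are Hadamard derivatives, and the chain rule applies to $F$. We denote by $F'_c(d,\gamma,\chi)$ the derivative of $F$ at $x(c):=(g,c,\ph(c))$ in the direction $(d,\gamma,\chi)\in E:=V^*\times\mathbb R\times V$.

This derivative need not be linear. For almost every $c$, however, it is additive along the tangent of the curve $x$. Results of this type are known for general Lipschitz maps \cite{PZ}; we prove the version we need.

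\begin{lemma}\label{lem:additive}
For a.e.\ $c$, the derivative $w:=\ph'(c)\in V_+$ exists and
\begin{equation}\label{eq:additive}
F_c'(d,\gamma+\lambda,\chi+\lambda w)=F_c'(d,\gamma,\chi)+\lambda w\qquad\forall(d,\gamma,\chi)\in E,\ \lambda\in\mathbb R.
\end{equation}
\end{lemma}
\begin{proof}
A function of bounded variation with values in a Hilbert space is differentiable a.e.\ \cite{DU}, and $w\ge0$ because $\ph$ is increasing. Since $E$ is separable and $F_c'$ is Lipschitz, it is enough to treat one direction $y\in E$.

The quotients $Q_s(c):=(F(x(c)+sy)-F(x(c)))/s$ are measurable in $c$ and continuous in $s$, and they converge to $F_c'(y)$ as $s\to0^+$. By the theorems of Egorov and Lusin, there are compact sets $J\subset(0,1)$, of measure arbitrarily close to one, on which this convergence is uniform and the limit is continuous.

Let $c\in J$ be a density point of $J$ at which $w$ exists, and let $\lambda\in\mathbb R$. There are $c_s\in J$ with $c_s=c+\lambda s+o(s)$. Then $x(c_s)+sy=x(c)+s(y+\lambda(0,1,w))+o(s)$. Because $F(x(\cdot))=\ph$, we obtain
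\[
F_c'(y+\lambda(0,1,w))=\lim_{s\to0^+}\Big(Q_s(c_s)+\frac{\ph(c_s)-\ph(c)}s\Big)=F_c'(y)+\lambda w .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sensitivity}]
Take $c$ as in Lemma \ref{lem:additive}. Then $\lo u(t,c)=\up u(t,c)$ by \eqref{eq:limits}, and $\omega(t,c,\delta)=O(\delta)$ by \eqref{eq:SLip}.

\paragraph{Step 1: cluster points solve \eqref{eq:lin}.}
By Lemma \ref{lem:stability}, the quotients $\alpha_n:=(u_n-u)/s_n$ are bounded in $V$. Every subsequence has a further subsequence which converges to some $\alpha$, weakly in $V$ and strongly in $H$. Along it, \ref{H1} and \ref{H4} give, with $\ph_n:=\Phi_c(u_n)$,
\[
\frac{\ph_n-\ph(c)}{s_n}\to\chi:=\Phi_c'(u)(\alpha)\quad\text{in }V.
\]
Since $u_n=S(f_n(t)+ce,\ph_n)$, the Hadamard differentiability of $S$ shows that $\alpha_n\to\alpha$ in $V$ and that $\alpha$ solves \eqref{eq:lin}.

Each $\ph_n\in\D$ is a fixed point of $F_{f_n(t),c}$. Apply \ref{H3} to $\ph_n$ with the offsets $c$ and $c\pm s_n\gamma$, subtract $\ph(c)$ and divide by $s_n$. In the limit,
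\begin{equation}\label{eq:strict}
F_c'(d,\gamma,\chi)\ge\chi+\gamma p,\qquad F_c'(d,-\gamma,\chi)\le\chi-\gamma p\qquad\forall\gamma\ge0 .
\end{equation}

\paragraph{Step 2: uniqueness.}
Let $\hat\alpha$ be any solution of \eqref{eq:lin} and put $\hat\chi:=\Phi_c'(u)(\hat\alpha)$. By the chain rule, $\hat\chi=F_c'(d,0,\hat\chi)$. We claim that, for $z\in V$,
\begin{equation}\label{eq:improve}
\chi\le\hat\chi+\gamma w+z\ \text{ and }\ K\norm zV\le\gamma\quad\Longrightarrow\quad\chi\le\hat\chi+\gamma w .
\end{equation}
Indeed, $F'_c$ inherits from $F$ its monotonicity and the estimate \eqref{eq:Fp}. Hence \eqref{eq:strict} and \eqref{eq:additive} give
\[
\chi+\gamma p\le F_c'(d,\gamma,\chi)\le F_c'(d,\gamma,\hat\chi+\gamma w)+K\norm zVp\le\hat\chi+\gamma w+\gamma p .
\]

Since $w\ge0$, we may first use \eqref{eq:improve} with $z=\chi-\hat\chi$. This gives $\chi\le\hat\chi+\lambda w$ for $\lambda=K\norm{\chi-\hat\chi}V$. Now suppose that $\chi\le\hat\chi+\lambda w$ for some $\lambda\ge0$, and let
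\[
\vartheta:=\frac{K\norm wV}{1+K\norm wV}<1 .
\]
Then \eqref{eq:improve} applies with $\gamma=\vartheta\lambda$ and $z=(1-\vartheta)\lambda w$, and yields $\chi\le\hat\chi+\vartheta\lambda w$. Iterating, we find $\chi\le\hat\chi$.

The second inequality in \eqref{eq:strict} gives $\chi\ge\hat\chi$ in the same way, with $-\gamma w$ in place of $\gamma w$. Thus $\alpha$ and $\hat\alpha$ solve the same VI, and they coincide. In particular the cluster point in Step 1 is unique, so the whole sequence converges.
\end{proof}

\section{Passage to the quasistatic limit}

In this section $f$ has Lipschitz constant $\ell>0$, and constants may depend on $\ell$ and $T$. All $\eps$-processes are uniformly bounded in $H$. For \ref{P2}, this follows by testing \eqref{eq:par} with $v=0$.

\subsection{Processes do not cross barriers}

\begin{lemma}\label{lem:process}
There is a constant $K_1$ with the following property. Let $u_\eps$ be an $\eps$-process with offset $c$. Let $b$ be a lower barrier on $[0,t]$ with speed $\Lambda$ and level $c'\le c-K_1\Lambda\eps$. Then
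\[
\norm{(S(f(t)+ce,b(t))-u_\eps(t))^+}H\le K_1\Lambda\eps .
\]
If $a$ is an upper barrier with speed $\Lambda$ and level at least $c+K_1\Lambda\eps$, the same bound holds for $(u_\eps(t)-S(f(t)+ce,a(t)))^+$.
\end{lemma}
\begin{proof}
We treat $b$; for $a$ one reverses the order. Put $y(s):=S(f(s)+ce,b(s))$ and $m(s):=\norm{(y(s)-u_\eps(s))^+}H$. Then $m(0)=0$, because $b(0)\le\ph_0(c)$. The function $y$ is $C\Lambda$-Lipschitz between its jumps, and these are downward. Hence
\begin{equation}\label{eq:onesided}
\norm{(y(s)-y(s'))^+}H\le C\Lambda(s-s')\qquad\text{for }s'\le s.
\end{equation}
Moreover, for $v\in H$,
\begin{equation}\label{eq:key}
L\norm{(y(s)-v)^+}H\le c-c'\quad\Longrightarrow\quad\Phi_c(v)\ge b(s).
\end{equation}
To see this, use \ref{H2} and \ref{H3}:
\[
\Phi_c(v)\ge\Phi_c(\min(v,y(s)))\ge F_{s,c}(b(s))-(c-c')p\ge F_{s,c'}(b(s))\ge b(s).
\]

\paragraph{The case \ref{P1}.}
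Suppose that $m((n-1)h)\le\eps$. By \eqref{eq:onesided}, $\norm{(y(nh)-u^{n-1})^+}H\le\eps+C\Lambda\eps$. If $K_1$ is large, \eqref{eq:key} gives $\Phi_c(u^{n-1})\ge b(nh)$. The exact VI solution in step $n$ then lies above $y(nh)$, so $m(nh)\le\eps$. By induction this holds for all $n$, and \eqref{eq:onesided} covers the times between the nodes.

\paragraph{The case \ref{P2}.}
The function $m$ is right continuous and $m(s)\le m(s-)$. We show that, for a suitable $C_2>0$ and then for large $K_1$,
\begin{enumerate}[label=(\roman*)]
\item if $\ph_\eps\ge b$ on $[0,\tau)$, then $m\le C_2\Lambda\eps$ on $[0,\tau]$;
\item if $m\le2C_2\Lambda\eps$ on $[0,\tau)$, then $\ph_\eps\ge b$ on $[0,\tau)$.
\end{enumerate}
For (i) with $\nu=0$, the monotonicity of $S$ gives $m=0$. For $\nu>0$, let $z:=(y-u_\eps)^+$. Test \eqref{eq:par} with $u_\eps+z=\max(u_\eps,y)\le\ph_\eps$, and test the VI for $y$ with $y-z$. Using $\langle Av,v^+\rangle\ge C_a\norm{v^+}V^2$, we obtain, a.e.\ between the jumps,
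\[
\frac\nu2\frac{\mathrm d}{\mathrm ds}\norm zH^2+C_a\norm zV^2\le\nu(y',z)_H\le C\Lambda\eps\norm zH .
\]
So $m$ decreases whenever it exceeds a fixed multiple $C_2\Lambda\eps$ of $\Lambda\eps$, and (i) follows.

For (ii), convexity and \eqref{eq:onesided} give
\[
\Big\lVert\Big(y(s)-\int u_\eps(s-s')\,\mathrm d\mu(s')\Big)^+\Big\rVert_H\le(2C_2+C)\Lambda\eps ,
\]
and \eqref{eq:key} applies if $K_1$ is large.

Now let $\tau$ be the supremum of the times up to which $m\le2C_2\Lambda\eps$. By (ii) and (i), $m\le C_2\Lambda\eps$ on $[0,\tau]$. Right continuity forces $\tau=t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit} (1) and (3)]
Let $\Lambda:=C_1/\sqrt\eps$ and $\delta:=(K_1C_1+2)\sqrt\eps$. We claim that, for every $c\in(0,1)$,
\begin{equation}\label{eq:error}
\norm{u_\eps(t,c)-\lo u(t,c)}H\le C\omega(t,c,\delta).
\end{equation}
By boundedness we may assume $\delta<\min(c,1-c)$. Apply Proposition \ref{prop:crossing} with $c_2=c-K_1\Lambda\eps$ and $c_1=c_2-\sqrt\eps$. Its lower barrier has speed $\Lambda$ and, by \eqref{eq:sandwich}, lies above $\lo\ph(\cdot,c-\delta)$. Apply the proposition again with $c_1=c+K_1\Lambda\eps$ and $c_2=c_1+\sqrt\eps$. Its upper barrier lies below $\lo\ph(\cdot,c+\delta)$. Lemma \ref{lem:process} now gives
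\[
\lo u(t,c-\delta)-z_1\le u_\eps(t,c)\le\lo u(t,c+\delta)+z_2,\qquad\norm{z_i}H\le K_1C_1\sqrt\eps ,
\]
and \eqref{eq:error} follows. Part (1) is then a consequence of \eqref{eq:limits}, and the estimate in (3) of \eqref{eq:mean}. Sharpness is shown in Example \ref{ex:sharp}.
\end{proof}

\subsection{First order convergence}

The square root arose because the barriers become faster as their level approaches $c$. At a point of differentiability this can be avoided.

\begin{lemma}\label{lem:slow}
Let $t>0$ and suppose that $\lo\ph(t,\cdot)$ is differentiable at $c$. There is $\Lambda$ such that, for every small $\sigma>0$, there exist on $[0,t]$ a lower barrier $b$ of level $c-\sigma/2$ and an upper barrier $a$ of level $c+\sigma/2$, both with speed $\Lambda$, which satisfy
\[
b(t)\ge\lo\ph(t,c-\sigma),\qquad a(t)\le\up\ph(t,c+\sigma).
\]
\end{lemma}
\begin{proof}
Put $\psi(\lambda):=\lo\ph(t,c-\lambda)$, and let $v$ be the piecewise affine interpolant of $\psi$ at the nodes $\lambda=2^{-k}c$, $k\ge1$. It takes values in $\D$. By differentiability, $v$ is Lipschitz and $\norm{v(\lambda)-\psi(\lambda)}V=o(\lambda)$. Let $N:=8K\ell$. Fix $r\in(0,t)$ so small that $2Nr\le c/2$ and
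\[
K\norm{v(\lambda)-\psi(\lambda)}V\le\lambda/8\qquad\text{for }0<\lambda\le2Nr .
\]

For $0<\sigma\le Nr/4$ and $s\in[t-r,t]$, define
\[
\lambda=\lambda(s):=\sigma+N(t-s),\qquad b(s):=F_{s,\,c-3\lambda/4}(v(\lambda)).
\]
This function is Lipschitz in $s$, uniformly in $\sigma$. Since $K\norm{f(s)-f(t)}{V^*}\le\lambda/8$, two applications of Lemma \ref{lem:order} give
\begin{equation}\label{eq:local}
\psi(\lambda)=F_{t,c-\lambda}(\psi(\lambda))\le b(s)\le F_{t,c-\lambda/2}(\psi(\lambda))\le\psi(\lambda/2).
\end{equation}
In particular $b(t)\ge\psi(\sigma)$, and $v(\lambda)\le b(s)+(v(\lambda)-\psi(\lambda))$. A third application of the lemma therefore yields
\[
b(s)\le F_{s,c-\lambda/2}(b(s))\le F_{s,c-\sigma/2}(b(s)).
\]

On $[0,t-r)$, let $b$ equal the lower barrier $b_0$ of Proposition \ref{prop:crossing} for $c_1=c-3Nr/8$ and $c_2=c-Nr/8$. Its speed does not depend on $\sigma$, and its level is at most $c-\sigma/2$. By \eqref{eq:local}, Lemma \ref{lem:stability} (2) and \eqref{eq:sandwich},
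\[
b(t-r)\le\lo\ph(t,c-Nr/2)\le\lo\ph(t-r,c-3Nr/8)\le b_0(t-r)\le b_0((t-r)-).
\]
So the jump at $t-r$ is downward, and $b$ is the required barrier.

By \eqref{eq:limits}, $\up\ph(t,\cdot)$ is also differentiable at $c$, and the order estimates of Lemma \ref{lem:stability} hold for $\up\ph$ too. The same construction, with $\psi(\lambda):=\up\ph(t,c+\lambda)$ and the order reversed, gives $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit} (2)]
The map $\lo\ph(t,\cdot)$ is differentiable at a.e.\ $c$; fix such a point. If $t=0$, then $\lo\ph(0,c)\le\ph_0(c)\le\up\ph(0,c)$ shows that the error is zero. If $t>0$ and $\eps$ is small, use Lemma \ref{lem:slow} with $\sigma=2K_1\Lambda\eps$. Lemma \ref{lem:process} gives
\[
\lo u(t,c-\sigma)-z_1\le u_\eps(t,c)\le\up u(t,c+\sigma)+z_2,\qquad\norm{z_i}H\le K_1\Lambda\eps .
\]
The error is thus at most $C\omega(t,c,2\sigma)=O(\eps)$. The remaining values of $\eps$ are covered by boundedness.
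\end{proof}

\subsection{Sharpness}

\begin{example}\label{ex:sharp}
Let $X$ consist of two points, with $V=H=\mathbb R^2$ and $A=I$, so that $S(g,\ph)=\min(g,\ph)$. Take $T=1$, $e=0$, $p=(1,0)$ and
\[
\Phi_c(v)=\big(c+k(v_1+v_2-1)^+,\ 1\big),\qquad u_0(c)=(c,0).
\]
Hypotheses \ref{H1}--\ref{H4} hold for every $k>0$ and every bounded $\G$.

(a) \emph{The exponent $1/2$.} Let $k=1$ and $f(t)=(2,t)$. For $c+t>1$, the only solution of the QVI is $(2,t)$. In the exact iteration \ref{P1} with $h=\eps$, the numbers $x_n:=u^n_1-c$ satisfy $x_0=0$ and $0\le x_n\le x_{n-1}+(c+(n-1)\eps-1)^+$. Hence $x_n\le((c+n\eps-1)^+)^2/(2\eps)$. For $\eps<1/4$ and $1/2<c<1/2+\sqrt\eps$, the first component of $u_\eps(1/2,c)$ is therefore at most $3/2$. The mean error at $t=1/2$ is at least $\sqrt\eps/2$.

(b) \emph{Memory and exceptional offsets.} Let $k=2$ and $f(t)=(2,\min(t,1-t))$. For $t\ge1/2$, the rule \eqref{eq:rule} gives the first component $c$ if $c<1/2$, and $2$ if $c>1/2$. In the latter case the state does not return, although $f(1)=f(0)$. By Theorem \ref{thm:selection} and \eqref{eq:limits}, $\lo u(t,1/2)\ne\up u(t,1/2)$ for all $t\ge1/2$. Multiplying the second component of $f$ by $1+s$, with $s>0$ small, moves the threshold to $(1-s)/2$. So $\lo u[f](1,1/2)$ is not even continuous in $f$.
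\end{example}

\section{Application to thermoforming}\label{sec:thermo}

In the model of \cite[\S6]{AHR}, a hot membrane $u$ is pressed against a mould which expands as it warms up. That model is stationary, while the process it describes evolves in time. We show that the selected solution is the limit of the evolution when the heat capacity and the viscosity vanish, for any strength of the thermal coupling.

\subsection{The model}

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded connected Lipschitz domain, with $V=H^1_0(\Omega)$ and $A=-\Delta$. A mould at temperature $\theta$ has the shape $\Psi+\rho\theta$. Here $\Psi\in V_+\cap L^\infty(\Omega)$, and $\rho\in C^2(\overline\Omega)$ is non-negative and vanishes on $\partial\Omega$. Heat transfer is given by a decreasing $C^1$ function $G\colon\mathbb R\to[0,M]$ with bounded derivative. Let $k>0$. We consider two kinds of offset.
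\begin{enumerate}[label=(\textbf{T\arabic*})]
\item\label{T1} \emph{Ambient temperature.} We take $\iota=1$, $e=0$ and any bounded $\G\subset V^*$.
\item\label{T2} \emph{Pressure.} We take $\iota=0$, $e=1$ and $\G=\{g\in H:0\le g\le g_{\max}\}$ for a constant $g_{\max}$. We assume that $G'<0$ and that the distribution $-\Delta\Psi$ is not bounded above by a function in $L^2(\Omega)$.
\end{enumerate}
The condition on $\Psi$ in \ref{T2} holds if the mould has a sharp ridge, like the one in the numerical example of \cite{AHR}.

With homogeneous Neumann conditions on all temperatures, let $\theta=\Theta_c(v)$ solve
\[
k\theta-\Delta\theta=\iota kc+G(\Psi+\rho\theta-v),
\]
and set $\Phi_c(v):=\Psi+\rho\Theta_c(v)$. The equation is strongly monotone and Lipschitz on $H^1(\Omega)$, so it has a unique solution, and $0\le\Theta_c(v)\le1+M/k$.

The \emph{thermoforming evolution} consists of \eqref{eq:par}, with $\nu\in[0,\eps]$ and $\ph_\eps=\Psi+\rho\theta$, together with
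\begin{equation}\label{eq:heat}
\nu'\partial_t\theta+k\theta-\Delta\theta=\iota kc+G(\Psi+\rho\theta-u_\eps),\qquad u_\eps(0)=u_0(c),\quad\theta(0)=\Theta_c(u_0(c)),
\end{equation}
where $\nu'\in(0,\eps]$. We require the regularity in \ref{P2} for $u_\eps$, and $\theta\in H^1(0,T;H)\cap C([0,T];H^1(\Omega))$. For $\nu=0$ there is exactly one solution: after inserting $u_\eps=S(f+ce,\Psi+\rho\theta)$, \eqref{eq:heat} is a semilinear heat equation whose right hand side is globally Lipschitz from $H^1(\Omega)$ into $H$.

\subsection{Verification of the hypotheses and convergence}

\begin{theorem}\label{thm:thermo}
In both cases \ref{T1} and \ref{T2}, hypotheses \ref{H1}--\ref{H4} hold, with $p$ a multiple of $\rho$. Thus Theorems \ref{thm:selection}--\ref{thm:limit} apply. For Lipschitz histories, the convergence and both error bounds of Theorem \ref{thm:limit} also hold for every solution of the thermoforming evolution, whatever the ratio of $\nu$ to $\nu'$.
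\end{theorem}
\begin{proof}
The Neumann heat semigroup satisfies $\norm{\mathrm e^{s\Delta}}{L^2\to L^\infty}\le C(1+s^{-n/4})$; see \cite[\S2.4]{Davies}. Since $n\le3$,
\begin{equation}\label{eq:ultra}
\int_0^\infty\mathrm e^{-ks}\norm{\mathrm e^{s\Delta}}{L^2\to L^\infty}\,\mathrm ds<\infty .
\end{equation}
In particular, $(k-\Delta)^{-1}\colon L^2\to L^\infty$ is bounded. By the same bound and the spectral gap, the heat kernel converges uniformly to $1/|\Omega|$ as $s\to\infty$. Hence for $k':=k+\norm{G'}\infty\norm\rho\infty$ there is $\kappa_0>0$ with
\begin{equation}\label{eq:green}
(k'-\Delta)^{-1}z\ge\kappa_0\int_\Omega z\qquad\forall z\in H_+ .
\end{equation}

\paragraph{Step 1: monotonicity, \ref{H1}, \ref{H2} and \ref{H4}.}
The difference $\zeta:=\Theta_{c'}(v')-\Theta_c(v)$ solves
\begin{equation}\label{eq:difference}
(k+\beta\rho-\Delta)\zeta=\beta(v'-v)+\iota k(c'-c),
\end{equation}
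where $\beta$ is the mean of $-G'$ between the two arguments of $G$. Thus $0\le\beta\le\norm{G'}\infty$. The maximum principle shows that $\Phi$ is increasing in both variables, and testing with $\zeta$ gives \ref{H1}. For $c=c'$ we have $|\zeta|\le\norm{G'}\infty(k-\Delta)^{-1}|v'-v|$, which gives \ref{H2}. As $(c',v')\to(c,v)$, the coefficient $\beta$ converges boundedly and in measure. Along a ray, the difference quotients in \eqref{eq:difference} therefore converge in $H^1(\Omega)$. This is \ref{H4}.

\paragraph{Step 2: \ref{H3}.}
In case \ref{T1}, take $v=v'$ in \eqref{eq:difference}. Comparison with a constant gives $\zeta\ge k(c'-c)/k'$, as required.

In case \ref{T2} we use Lemma \ref{lem:load}. The set $\D$ is contained in the closed convex set
\[
\{\Psi+\rho(k-\Delta)^{-1}z:0\le z\le M\}.
\]
The states $v\le v'$ in that lemma lie between $0$ and $\ph$, so the arguments of $G$ stay in a fixed compact interval. Consequently $\beta\ge\beta_0>0$. Now \eqref{eq:difference} implies $(k'-\Delta)\zeta\ge\beta_0(v'-v)$, and \eqref{eq:green} gives the first condition of the lemma.

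Next, let $g\in\G$ and $\ph=\Psi+\rho\theta\in\D$. If $S(g+1,\ph)=\ph$, then $-\Delta\Psi\le g+1+\Delta(\rho\theta)\in L^2(\Omega)$, which is excluded. The continuous function $\int_\Omega(\ph-S(g+1,\ph))$ thus has a positive minimum on the compact set $\G\times\D\subset V^*\times V$. Since $v'\le S(g+1,\ph)$, the second condition holds too.

\paragraph{Step 3: the evolution.}
The proof of Theorem \ref{thm:limit} used only two facts about the processes: their boundedness in $H$, and Lemma \ref{lem:process}. Boundedness holds as before, since $\theta\ge0$. In the proof of Lemma \ref{lem:process}, only implication (ii) depends on the law for $\ph_\eps$, so we check it, keeping the notation used there.

Suppose that $m\le2C_2\Lambda\eps$ on $[0,\tau)$. By Step 1, $\hat\theta(s):=\Theta_c(y(s))$ jumps only downwards, and between its jumps it is $C\Lambda$-Lipschitz into $H^1(\Omega)\cap L^\infty(\Omega)$. The difference $z:=\hat\theta-\theta$ satisfies $z(0)\le0$. Between the jumps, with a coefficient $\beta$ as above,
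\[
\nu'\partial_tz+(k+\beta\rho-\Delta)z=\nu'\partial_t\hat\theta+\beta(y-u_\eps)\le R:=C\Lambda\eps+\norm{G'}\infty(y-u_\eps)^+ .
\]
Let $Z\ge0$ solve $\nu'\partial_tZ+(k-\Delta)Z=R$ with $Z(0)=0$. The maximum principle, applied on one interval after another, gives $z\le Z$. By Duhamel's formula and \eqref{eq:ultra}, on $[0,\tau)$ we have
\[
Z\le C\sup_{s<\tau}\norm{R(s)}H\le C\Lambda\eps ,
\]
with $C$ independent of $\nu'$. Hence $\ph_\eps(s)\ge F_{s,c}(b(s))-C\Lambda\eps\,p$. If $K_1$ is large, \ref{H3} shows that the right hand side is at least $F_{s,c'}(b(s))\ge b(s)$. This proves (ii). Upper barriers are treated in the same way.
\end{proof}

\section{Further work}

Hypotheses \ref{H1} and \ref{H2} require the obstacle map to be smoothing. They exclude superposition operators on Sobolev spaces and the obstacle of impulse control, and we do not know what remains true for these. At an exceptional offset, the proof of \eqref{eq:error} places all limit points between $\lo u$ and $\up u$, but it does not decide which one a given process attains. Lastly, Theorem \ref{thm:selection} (3) suggests studying optimal control of the history with a cost averaged over the offset. Optimality conditions would have to account for the motion of the jumps of $u(t,\cdot)$ in addition to \eqref{eq:lin}.

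\end{document}
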